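# A SHARP THRESHOLD FOR THE UNMODIFIED EXTRAGRADIENT METHOD WITH STRICT PSEUDO-CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Huang extended the weak convergence theorem of Nadezhkina and Takahashi to $\kappa$-strict pseudo-contractions by modifying the iteration. We determine how far one can go without the modification. Let the weights stay in a compact subinterval of $(0,1)$, and the step sizes in an interval $[a,b]\subset(0,1/k)$ with $b/a\le R$. These parameters can be chosen so that the unmodified process converges weakly to a common solution, for all monotone $k$-Lipschitz mappings and $\kappa$-strict pseudo-contractions that have one, if and only if $\kappa<(1+R^2)/(1+R)^2$. Thus constant steps reach exactly the range $\kappa<1/2$, whereas suitable small periodic steps reach each $\kappa<1$. Necessity follows from a linear example in the plane. Sufficiency uses step sizes that oscillate on many time scales.

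2020 *Mathematics Subject Classification*: 47H09, 47J20, 47J25.

*Key words and phrases*: Variational inequality, Strict pseudo-contraction, Extragradient method, Periodic step sizes, Sharp threshold, Weak convergence.

## 1. INTRODUCTION

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$.

**Definition 1.1.** Let $k>0$ and $0\le\kappa<1$. We call

(i) $A:C\to H$ *monotone and $k$-Lipschitz* if, for all $x,y\in C$,
$$\langle Ax-Ay,x-y\rangle\ge0,\qquad \|Ax-Ay\|\le k\|x-y\|;$$

(ii) $S:C\to C$ a *$\kappa$-strict pseudo-contraction* if, for all $x,y\in C$,
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2 .$$

Write $F(S)$ for the fixed point set of $S$, and $\Omega(A,C)$ for the set of $p\in C$ such that $\langle Ap,y-p\rangle\ge0$ for all $y\in C$.

**Definition 1.2.** A *$(k,\kappa)$-problem* consists of $H$, $C$ and mappings $A$, $S$ as in Definition 1.1 such that $\Gamma:=F(S)\cap\Omega(A,C)$ is nonempty.

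Every process below starts from $x_0\in C$ and uses the extragradient step of Korpelevich [8],
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad t_n=P_C(x_n-\lambda_nAy_n).\tag{1}$$
We say that a process *solves* a problem if, for each $x_0\in C$, there is $z\in\Gamma$ such that $\{x_n\}$ and $\{y_n\}$ tend to $z$ weakly and $\{P_\Gamma x_n\}$ tends to $z$ in norm. The nonexpansive case was treated in 2006.

**Theorem 1.3.** (Nadezhkina and Takahashi [10]). *If $\{\lambda_n\}\subset[a,b]\subset(0,1/k)$ and $\{\alpha_n\}\subset[c,d]\subset(0,1)$, then the process*
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)St_n\tag{2}$$
*solves every $(k,0)$-problem.*

To admit $\kappa>0$, Ceng and Huang averaged $St_n$ with $t_n$ instead of $x_n$.

**Theorem 1.4.** (Ceng and Huang [5]). *If $\{\lambda_n\}\subset[a,b]\subset(0,1/k)$ and $\{\alpha_n\}\subset[c,d]\subset(\kappa,1)$, then the process*
$$x_{n+1}=\alpha_nt_n+(1-\alpha_n)St_n\tag{3}$$
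*solves every $(k,\kappa)$-problem.*

Does Theorem 1.4 also hold for the unmodified process (2)? The closest results known to us are the composition rules of Bartz, Dao and Phan [2], Giselsson and Moursi [6] and Cegielski [4]. They imply that the composition of a $\kappa$-strict pseudo-contraction with a firmly nonexpansive mapping can be stabilized by averaging when $\kappa<1/2$. Relative to a solution, a short extragradient step is almost firmly nonexpansive. Convergence of (2) for $\kappa<1/2$, with small steps and weights near $1$, is therefore essentially an instance of these rules.

We show that constant steps cannot pass $1/2$ but variable steps can, and we find exactly how much variation is needed. For $0<\alpha\le1$ and $R\ge1$, put
$$\kappa^*(\alpha,R)=\alpha-\frac{4R}{(1+R)^2}\cdot\frac{\alpha^2}{1+\alpha}.$$
This function is strictly increasing in each variable. Our results are the following.

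(i) If $\kappa>\kappa^*(d,b/a)$, then (2) fails on a single linear problem in the plane for all $\{\lambda_n\}\subset[a,b]$ and $\{\alpha_n\}\subset[0,d]$ (Theorem 3.1).

(ii) If $\alpha<1$ and $\kappa<\kappa^*(\alpha,R)$, then there is a periodic sequence $\{\ell_n\}\subset[1,R]$ such that (2), with $\alpha_n=\alpha$, $\lambda_n=a\ell_n$ and $ak$ sufficiently small, solves every $(k,\kappa)$-problem (Theorem 4.5).

For constant steps the threshold is $\alpha/(1+\alpha)$. As $R\to\infty$ it tends to $\alpha$, which is the bound in Theorem 1.4, but no finite ratio attains that bound. Optimizing the weight gives the criterion in the abstract. Section 5 derives it together with the least weight that must be placed on $t_n$ when (2) and (3) are combined.

Proving descent over a whole pattern of steps, rather than at each step, is an idea used by Grimmer [7] and by Altschuler and Parrilo [1] to accelerate gradient descent. Shugart and Altschuler [12] used patterns containing negative steps to make gradient descent-ascent converge. Our steps are positive and small, and both their construction and their analysis are different.

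## 2. PRELIMINARIES

The projection $P_C$ is nonexpansive and satisfies
$$\langle x-P_Cx,\,y-P_Cx\rangle\le0,\qquad x\in H,\ y\in C.\tag{4}$$
In particular, $p=P_C(p-\lambda Ap)$ for $p\in\Omega(A,C)$ and $\lambda>0$. We also use the identity
$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2.\tag{5}$$
Expanding squares shows that the inequality in Definition 1.1(ii) is equivalent to
$$\langle (I-S)x-(I-S)y,\,x-y\rangle\ge\frac{1-\kappa}{2}\|(I-S)x-(I-S)y\|^2.\tag{6}$$
The set $\Gamma$ is closed and convex [5]. For Moreau envelopes, resolvents and the mean ergodic theorem we refer to [3].

**Lemma 2.1.** (Marino and Xu [9, Proposition 2.1]). *A $\kappa$-strict pseudo-contraction $S:C\to C$ is $\frac{1+\kappa}{1-\kappa}$-Lipschitz. If $t_n\rightharpoonup z$ and $t_n-St_n\to0$, then $Sz=z$.*

**Lemma 2.2.** (Ceng and Huang [5, proof of Theorem 3.3, Steps 1 and 2]). *If $x_n\in C$, $\lambda_n\in(0,1/k)$ and $p\in\Gamma$, then the points (1) satisfy*
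$$\|t_n-p\|^2\le\|x_n-p\|^2-(1-\lambda_n^2k^2)\|x_n-y_n\|^2,\qquad \|t_n-y_n\|\le\lambda_nk\|x_n-y_n\|.$$

**Lemma 2.3.** (Rockafellar [11]). *Let $\{t_n\},\{v_n\}\subset H$ satisfy $\sum_{i=0}^{h-1}\langle v_{n_i},t_{n_{i+1}}-t_{n_i}\rangle\le0$ for every cycle of indices $n_0,\dots,n_h=n_0$. Then there are real numbers $f_n$ such that $f_m-f_n\ge\langle v_n,t_m-t_n\rangle$ for all $m,n$.*

The next estimate is a form of Hilbert's inequality.

**Lemma 2.4.** *Let $g_n,t_n\in H$, $0\le n<N$, and suppose that $\mu(n,m):=\langle g_m-g_n,t_m-t_n\rangle\ge0$ for all $m,n$. Then*
$$\sum_{n<m}\frac{\mu(n,m)}{(m-n)^2}\le\pi^2\Big(\sum_{n<N}\|g_n\|^2\Big)^{1/2}\Big(\sum_{n<N-1}\|t_{n+1}-t_n\|^2\Big)^{1/2}.$$

*Proof.* Extend both sequences by the reflection $n\mapsto2N-1-n$, and then with period $2N$. All values of $\mu$ remain nonnegative. With the unitary Fourier transform on $\mathbb Z/2N\mathbb Z$ and frequencies $\omega\in(-\pi,\pi]$, the left-hand side is at most
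$$\sum_{h\ge1}\frac1{h^2}\sum_{n=0}^{2N-1}\mu(n,n+h)=\sum_\omega\sum_{h\ge1}\frac{|1-e^{ih\omega}|^2}{h^2}\operatorname{Re}\langle\hat g(\omega),\hat t(\omega)\rangle .$$
Here $\sum_{h\ge1}h^{-2}|1-e^{ih\omega}|^2=\pi|\omega|-\omega^2/2\le\frac{\pi^2}2|1-e^{i\omega}|$. Now apply the Cauchy–Schwarz inequality and Parseval's identity, noting that the reflection doubles both sums of squares. ∎

## 3. DIVERGENCE THEOREM

**Theorem 3.1.** *Let $k>0$, $0<a\le b$, $0<d\le1$ and $\kappa^*(d,b/a)<\kappa<1$. There exist $\delta>0$ and a $(k,\kappa)$-problem with $C=H=\mathbb R^2$, $A$ and $S$ linear and $\Gamma=\{0\}$, such that (2) satisfies*
$$\|x_{n+1}\|^2\ge\big(1+\delta(1-\alpha_n)\big)\|x_n\|^2$$
*whenever $\lambda_n\in[a,b]$ and $\alpha_n\in[0,d]$. For such parameters and $x_0\ne0$, the iterates never approach $\Gamma$, and they are unbounded if $\sum(1-\alpha_n)=\infty$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For $0<\omega\le k$, define
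$$\nu=\frac{(1+d)(a+b)}{2d},\qquad \frac1\zeta=\frac{1-\kappa}2+\frac{i}{\nu\omega},\qquad Ax=i\omega x,\qquad Sx=(1-\zeta)x.$$
Then $A$ is monotone and $k$-Lipschitz. Since $\operatorname{Re}\zeta=\frac{1-\kappa}2|\zeta|^2$, we have $|1-\zeta|^2=1+\kappa|\zeta|^2$, so $S$ is a $\kappa$-strict pseudo-contraction. Clearly $\Gamma=\{0\}$.

By (5),
$$|x_{n+1}|^2=|x_n|^2-(1-\alpha_n)\Big[|x_n|^2-|t_n|^2-\kappa|\zeta t_n|^2+\alpha_n|x_n-St_n|^2\Big].$$
We have $t_n=(1-i\lambda_n\omega-\lambda_n^2\omega^2)x_n$ and $\zeta=-i\nu\omega+O(\omega^2)$ as $\omega\to0$. Hence, uniformly in $\lambda_n\in[a,b]$ and $\alpha_n\in[0,d]$, the bracket is at most
$$\Big(\omega^2\big[\lambda_n^2-\kappa\nu^2+d(\lambda_n-\nu)^2\big]+O(\omega^3)\Big)|x_n|^2 .$$
For $\lambda\in[a,b]$, the choice of $\nu$ gives
$$\begin{aligned}\lambda^2-\kappa\nu^2+d(\lambda-\nu)^2&=(1+d)\big[(\lambda-a)(\lambda-b)-ab\big]+(d-\kappa)\nu^2\\&\le-\nu^2\big(\kappa-\kappa^*(d,b/a)\big)<0 .\end{aligned}$$
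It remains to fix a sufficiently small $\omega$. ∎

The example does not depend on the sequences, so it also defeats adaptive choices of parameters within these bounds.

## 4. WEAK CONVERGENCE THEOREM

In this section $\alpha_n=\alpha\in(\kappa,1)$, $\tau=1-\alpha$, $\{\lambda_n\}\subset[a,b]$ with $a>0$, and $q:=bk\le1/2$. For an orbit of (2), put
$$r_n=x_n-t_n,\qquad s_n=t_n-St_n,\qquad u_n=r_n+s_n,\qquad D_n=\|r_n\|^2+\|u_n\|^2,$$
so that $x_{n+1}=x_n-\tau u_n$. Put also
$$\begin{aligned}Q_n&=\|r_n\|^2-\kappa\|s_n\|^2+\alpha\|u_n\|^2\\&=(1+\alpha)\|r_n\|^2+2\alpha\langle r_n,s_n\rangle+(\alpha-\kappa)\|s_n\|^2\\&=(1-\kappa)\|r_n\|^2+2\kappa\langle r_n,u_n\rangle+(\alpha-\kappa)\|u_n\|^2 .\end{aligned}\tag{7}$$
This quadratic form is indefinite when $\kappa>\alpha/(1+\alpha)$. Our task is to choose steps that make it positive on average. We need four lemmas.

**Lemma 4.1.** *We have $\|y_n-t_n\|\le\|r_n\|$ and*
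$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tau Q_n+2q\tau D_n,\qquad p\in\Gamma.\tag{8}$$
*If $\sum D_n<\infty$, then $x_n\rightharpoonup z$, $y_n\rightharpoonup z$ and $P_\Gamma x_n\to z$ for some $z\in\Gamma$.*

*Proof.* By Lemma 2.2, $(1-q)\|x_n-y_n\|\le\|r_n\|\le(1+q)\|x_n-y_n\|$. Hence $\|y_n-t_n\|\le\|r_n\|$ and
$$\|t_n-p\|^2\le\|x_n-p\|^2-(1-2q)\|r_n\|^2 .$$
Together with (5) and $\|St_n-p\|^2\le\|t_n-p\|^2+\kappa\|s_n\|^2$, this gives (8).

Suppose that $\sum D_n<\infty$. Then $\sum|Q_n|<\infty$, so there are numbers $\xi_n\to0$ with
$$\|x_m-p\|^2\le\|x_n-p\|^2+\xi_n,\qquad m\ge n,\ p\in\Gamma .$$
Thus $\lim\|x_n-p\|$ exists for each $p\in\Gamma$. The rest is the standard argument used in [5, 10].

Let $z$ be a weak cluster point of $\{x_n\}$. Since $r_n,s_n\to0$, Lemma 2.1 gives $Sz=z$. For $y\in C$, monotonicity and (4) give
$$\langle Ay,y-y_n\rangle\ge\langle Ay_n,y-y_n\rangle\ge\lambda_n^{-1}\langle r_n,y-t_n\rangle+\langle Ay_n,t_n-y_n\rangle\to0 .$$
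So $\langle Ay,y-z\rangle\ge0$ for all $y\in C$. Letting $y$ tend to $z$ along segments shows that $z\in\Omega(A,C)$. If $z'$ is another weak cluster point, then $\langle x_n,z-z'\rangle$ converges, whence $z=z'$. Therefore $x_n\rightharpoonup z$ and $y_n\rightharpoonup z$.

Finally, let $z_n=P_\Gamma x_n$. For $m\ge n$,
$$\|z_m-z_n\|^2+\|x_m-z_m\|^2\le\|x_m-z_n\|^2\le\|x_n-z_n\|^2+\xi_n .$$
Hence $\|x_n-z_n\|$ converges and $\{z_n\}$ is a Cauchy sequence. Its limit is $z$, because $\langle x_n-z_n,z-z_n\rangle\le0$. ∎

**Lemma 4.2.** *If $\lambda_{n-1}\le(1+\tau(1-\kappa))\lambda_n$ for all $n\ge1$, then $D_n=O((1+M_1q)^n)$, where $M_1>0$ depends only on $\kappa$.*

*Proof.* Fix $p\in\Gamma$ and consider the Moreau envelope
$$e_\lambda(x)=\min_{t\in C}\Big\{\lambda\langle Ap,t-p\rangle+\tfrac12\|x-t\|^2\Big\}.$$
The minimum is attained at $P_C(x-\lambda Ap)$, and $e_\lambda$ is convex with gradient $x-P_C(x-\lambda Ap)$. Both terms in the braces are nonnegative, and $e_\lambda(x)\le\frac12\|x-p\|^2$. Therefore
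$$V_\lambda(x):=\|x-p\|^2-2\kappa e_\lambda(x)\ge(1-\kappa)\|x-p\|^2 .$$

Fix $n\ge1$ and write
$$\lambda=\lambda_n,\quad \bar t=P_C(x_n-\lambda Ap),\quad \bar r=x_n-\bar t,\quad \bar s=\bar t-S\bar t,\quad \bar u=\bar r+\bar s .$$
Convexity of $e_\lambda$ gives
$$V_\lambda(x_{n+1})\le V_\lambda(x_n)-2\tau\langle x_n-p-\kappa\bar r,u_n\rangle+\tau^2\|u_n\|^2 .$$
We have $\|t_n-\bar t\|\le q\|y_n-p\|\le2q\|x_n-p\|$. Also, $\|t_n-p\|$ and $\|\bar t-p\|$ are at most $\|x_n-p\|$. By Lemma 2.1, replacing $u_n$ by $\bar u$ changes the right-hand side by at most $Mq\|x_n-p\|^2$, where $M$ depends only on $\kappa$.

Since $x_n-p-\kappa\bar r=\bar t-p+(1-\kappa)\bar r$, inequalities (4) and (6) yield
$$\begin{aligned}\langle x_n-p-\kappa\bar r,\bar u\rangle&\ge\lambda\langle Ap,\bar t-p\rangle+\tfrac{1-\kappa}2\big(\|\bar s\|^2+2\langle\bar r,\bar u\rangle\big)\\&=\lambda\langle Ap,\bar t-p\rangle+\tfrac{1-\kappa}2\big(\|\bar r\|^2+\|\bar u\|^2\big)\\&\ge(1-\kappa)e_\lambda(x_n)+\tfrac{1-\kappa}2\|\bar u\|^2 .\end{aligned}$$
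As $\tau<1-\kappa$, it follows that
$$V_{\lambda_n}(x_{n+1})\le V_{\lambda_n}(x_n)-2\tau(1-\kappa)e_{\lambda_n}(x_n)+Mq\|x_n-p\|^2 .$$
The hypothesis implies $e_{\lambda_{n-1}}\le(1+\tau(1-\kappa))e_{\lambda_n}$. So the first two terms on the right add up to at most $V_{\lambda_{n-1}}(x_n)$, and
$$V_{\lambda_n}(x_{n+1})\le\Big(1+\frac{Mq}{1-\kappa}\Big)V_{\lambda_{n-1}}(x_n).$$
The lemma follows, since $D_n$ is at most a constant multiple of $\|x_n-p\|^2$. ∎

We now construct the pattern of steps. It is a random walk driven by the digits of $n$ and stopped near the ends of $[1,R]$. Let $R>1$ and $0<\varepsilon\le1/2$, and put
$$J=\lceil R^2\varepsilon^{-3}\rceil,\qquad N=J^J,\qquad L_i=J^{J-i}\quad(0\le i\le J),\qquad \bar\ell=\frac{2R}{1+R}.$$
We regard sequences as functions on $\{0,\dots,N-1\}$ with the uniform probability. The mean is denoted by $\mathbf E$, and the $L^1$ and $L^2$ norms by $\|\cdot\|_1$ and $\|\cdot\|_2$. An *$i$-block* is a set of $L_i$ consecutive integers starting at a multiple of $L_i$, and $\mathbf E_i$ denotes averaging over each $i$-block.

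Write $n=\sum_{i=1}^J\delta_i(n)L_i$ with digits $\delta_i(n)\in\{0,\dots,J-1\}$, and set
$$\chi(\delta)=\sqrt2\sin(2\pi\delta/J),\qquad \chi_i(n)=\chi(\delta_i(n)).$$
Then $\chi_i$ is constant on $i$-blocks, $\mathbf E_{i-1}\chi_i=0$ and $\mathbf E_{i-1}\chi_i^2=1$. Define $\ell^{(0)}=\bar\ell$ and
$$\ell^{(i)}=\ell^{(i-1)}+\varepsilon h_i\chi_i,\qquad h_i=\begin{cases}1,&\text{if }1+2\varepsilon\le\ell^{(i-1)}\le R-2\varepsilon,\\0,&\text{otherwise.}\end{cases}$$
The function $h_i$ is constant on $(i-1)$-blocks, and $h_i=1$ exactly when $i\le\sigma:=h_1+\dots+h_J$. Finally, put $\ell_n=\ell^{(J)}(n)$ and extend this sequence with period $N$.

**Lemma 4.3.** *We have $1\le\ell_n\le R$, $|\ell_{n+1}-\ell_n|\le9\varepsilon$, $\mathbf E\ell=\bar\ell$ and $\mathbf E\ell^2\ge R-3\varepsilon R^2$.*

*Proof.* The range and the mean are clear from the construction. When $n$ increases by one modulo $N$, let $i$ be the first position whose digit changes. Then $h_i$ does not change, and $\chi_i$ changes by at most $9/J$. Each later digit passes from $J-1$ to $0$, where $|\chi(J-1)|\le9/J$ and $\chi(0)=0$. This proves the second assertion.

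Since $\varepsilon^2\mathbf E\sigma=\mathbf E(\ell-\bar\ell)^2\le R^2$, the event $\sigma=J$ has probability at most $\varepsilon$. Outside this event, $\ell$ is within $2\varepsilon$ of $1$ or $R$. Hence
$$R-\mathbf E\ell^2=\mathbf E\big[(\ell-1)(R-\ell)\big]\le2\varepsilon R+\varepsilon R^2\le3\varepsilon R^2.\qquad∎$$

The following objects will arise as limits of orbits when $q\to0$. A *frozen orbit* consists of vectors $x_n,t_n,r_n,s_n,u_n,v_n$ in a Hilbert space and real numbers $f_n$, $n\ge0$, such that:

(F1) $r_n=x_n-t_n=\ell_nv_n$, $u_n=r_n+s_n$ and $x_{n+1}=x_n-\tau u_n$;

(F2) $\langle s_m-s_n,t_m-t_n\rangle\ge0$ and $f_m-f_n\ge\langle v_n,t_m-t_n\rangle$ for all $m,n$;

(F3) every inner product of two vectors from $\{r_n,u_n:n\ge0\}$ is unchanged when both indices are increased by $N$.

We define $D_n$ and $Q_n$ for a frozen orbit by the same formulas as before. The next lemma is the main estimate. It says that, in the absence of drift, the cross term in the last line of (7) is almost nonnegative on average.

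**Lemma 4.4.** *There is a constant $M_0$, depending only on $R$ and $\alpha$, such that every frozen orbit with $t_n/n\to0$ satisfies*
$$\mathbf E\langle r,u\rangle\ge-M_0\,\varepsilon^{1/3}\,\mathbf ED .$$

*Proof.* By homogeneity we may assume that $\mathbf ED=1$. The letter $M$ denotes constants depending only on $R$ and $\alpha$. There are four steps.

*Step 1. Decomposition into scales.* By (F1),
$$t_n-t_{n+1}=\tau u_n+r_{n+1}-r_n .$$
Using (F3), we see that the sequences $r_n,u_n,s_n,v_n,v_{n+1}$ and $t_n-t_{n+1}$ have $L^2$ norm at most $3$. Put $w_n=(f_n-f_{n+1})/\tau$. By (F2),
$$\langle v_{n+1},t_n-t_{n+1}\rangle\le\tau w_n\le\langle v_n,t_n-t_{n+1}\rangle .$$
Hence $\|w\|_1\le M$ and
$$\tau\ell_nw_n\le\tau\langle r_n,u_n\rangle+\tfrac12\big(\|r_{n+1}\|^2-\|r_n\|^2\big).$$
Define $U_i=\mathbf E_{i-1}(\chi_iu)$ and $W_i=\mathbf E_{i-1}(\chi_iw)$. Since $\|r_N\|=\|r_0\|$, averaging gives
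$$\mathbf E\langle r,u\rangle\ge\mathbf E(\ell w)=\frac{\bar\ell\,(f_0-f_N)}{\tau N}+\varepsilon\,\mathbf E\sum_{i\le\sigma}W_i .\tag{9}$$
The functions $\chi_iU_i$ are mutually orthogonal, and $\mathbf E\langle u,\chi_iU_i\rangle=\|U_i\|_2^2=\|\chi_iU_i\|_2^2$. Bessel's inequality therefore gives
$$\sum_{i=1}^J\|U_i\|_2^2\le1.\tag{10}$$

*Step 2. A consequence of monotonicity.* We claim that there are real functions $Z_i$, constant on $i$-blocks, such that
$$\sum_{i=1}^J\Big(\|\langle v,U_i\rangle-W_i\|_1+\|\langle s,U_i\rangle-Z_i\|_1\Big)\le M.\tag{11}$$
Fix $i$ and put $\psi=J\big(\chi(\delta_i+1)-\chi(\delta_i)\big)$. Then $|\psi|\le9$ and $\mathbf E_{i-1}\psi=0$. Let $x_n^*$ and $f_n^*$ be the values of $x$ and $f$ at the least multiple of $L_i$ exceeding $n$. Since $\chi(0)=\chi(J)=0$, summation by parts on each $(i-1)$-block yields
$$U_i=\frac{\mathbf E_{i-1}(\psi x^*)}{\tau L_{i-1}},\qquad W_i=\frac{\mathbf E_{i-1}(\psi f^*)}{\tau L_{i-1}} .$$
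Define $\tilde U_i$ and $\tilde W_i$ by the same formulas with $t$ and $f$ in place of $x^*$ and $f^*$. Pointwise,
$$\|x^*-t\|\le L_i\,\mathbf E_i\|u\|+\|r\|,\qquad |f^*-f|\le L_i\,\mathbf E_i|w| .$$
Thus $\|x^*-t\|_2\le2L_i$ and $\|f^*-f\|_1\le ML_i$. As $L_i/L_{i-1}=1/J$, we obtain
$$\|U_i-\tilde U_i\|_2+\|W_i-\tilde W_i\|_1\le M/J .$$

For a given $n$, let $\operatorname{av}_m$ denote the average over all $m$ in the $(i-1)$-block containing $n$. Since $\operatorname{av}_m\psi(m)=0$,
$$\tau L_{i-1}\big(\tilde W_i-\langle v_n,\tilde U_i\rangle\big)=\operatorname{av}_m\psi(m)\big[f_m-f_n-\langle v_n,t_m-t_n\rangle\big].$$
By (F2), the bracket lies between $0$ and $\langle v_m-v_n,t_m-t_n\rangle$. Likewise,
$$\tau L_{i-1}\langle s_n,\tilde U_i\rangle=\operatorname{av}_m\psi(m)\big[\langle s_m,t_m-x_n^*\rangle+\langle s_m,x_n^*-t_n\rangle-\langle s_m-s_n,t_m-t_n\rangle\big].$$
The contribution of the first term is constant on $i$-blocks, and we call it $\tau L_{i-1}Z_i$. The contribution of the second has $L^1$ norm at most $ML_i$.

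Let $\mu(n,m)=\langle v_m-v_n,t_m-t_n\rangle+\langle s_m-s_n,t_m-t_n\rangle$, a sum of two nonnegative terms. We have shown that the $i$-th summand of (11) is at most
$$\frac MJ+\frac{M}{NL_{i-1}^2}\sum_{\substack{0\le n<m<N\\ m-n<L_{i-1}}}\mu(n,m).$$
The sum of $L_{i-1}^{-2}$ over those $i$ with $L_{i-1}>m-n$ is at most $2(m-n)^{-2}$. So (11) follows from Lemma 2.4 with $g=v+s$.

*Step 3. Comparison of different scales.* Put $\gamma=\varepsilon^{4/3}$, $\theta=1-\gamma\ge1/2$ and
$$\phi_i=\gamma\sum_{j=i+1}^J\theta^{\,j-i-1}h_j\chi_j .$$
The partial sums $\sum_{j=i+1}^lh_j\chi_j=(\ell^{(l)}-\ell^{(i)})/\varepsilon$ are at most $R/\varepsilon$ in absolute value. Abel summation gives $|\phi_i|\le R\gamma/\varepsilon=R\varepsilon^{1/3}$. Also $\mathbf E_i\phi_i=0$, so $\mathbf E(\phi_iZ_i)=0$. Since $u=\ell v+s$, estimate (11) implies
$$\sum_i\mathbf E(\phi_i\,\ell\,W_i)\ge\sum_i\mathbf E\big(\phi_i\langle u,U_i\rangle\big)-M\varepsilon^{1/3}.\tag{12}$$

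For $j>i$, the functions $h_j$, $U_i$, $W_i$ are constant on $(j-1)$-blocks, and $h_j=h_ih_j$. The matrix $(\theta^{|i-j|})$ is positive semidefinite. Hence, by (10),
$$\sum_i\mathbf E\big(\phi_i\langle u,U_i\rangle\big)=\frac\gamma\theta\,\mathbf E\sum_{i<j}\theta^{\,j-i}\langle h_iU_i,h_jU_j\rangle\ge-\frac\gamma{2\theta}\sum_i\|U_i\|_2^2\ge-\gamma .$$
On the other hand, $\mathbf E_{j-1}(\chi_j\ell)=\varepsilon h_j$. The left-hand side of (12) therefore equals
$$\varepsilon\gamma\,\mathbf E\sum_{i<j}\theta^{\,j-i-1}h_jW_i=\varepsilon\,\mathbf E\sum_{i\le\sigma}(1-\theta^{\sigma-i})W_i .$$
By (11), the Cauchy–Schwarz inequality and (10),
$$\varepsilon\,\mathbf E\sum_{i\le\sigma}\theta^{\sigma-i}|W_i|\le M\varepsilon+\varepsilon\gamma^{-1/2}\,\mathbf E\Big[\|v\|\Big(\sum_i\|U_i\|^2\Big)^{1/2}\Big]\le M\varepsilon^{1/3}.$$
Combining these estimates gives $\varepsilon\,\mathbf E\sum_{i\le\sigma}W_i\ge-M\varepsilon^{1/3}$.

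*Step 4. Removal of the boundary term.* Apply (9) and Step 3 to the frozen orbits obtained by shifting the index by $0,N,\dots,(K-1)N$, and average. By (F3),
$$\mathbf E\langle r,u\rangle\ge\frac{\bar\ell\,(f_0-f_{KN})}{\tau KN}-M\varepsilon^{1/3}.$$
The sequence $\{v_n\}$ is bounded, so (F2) gives $|f_n-f_0|=O(\|t_n-t_0\|)=o(n)$. Letting $K\to\infty$ finishes the proof. ∎

We can now show that the bound in Theorem 3.1 is sharp.

**Theorem 4.5.** *Let $0<\alpha<1$, $R\ge1$ and $0\le\kappa<\kappa^*(\alpha,R)$. There exist a periodic sequence $\{\ell_n\}\subset[1,R]$ and a number $q_0\in(0,1/2]$, depending only on $\kappa$, $\alpha$ and $R$, with the following property. If $k>0$ and $0<a\le q_0/(Rk)$, then the process (2) with $\alpha_n=\alpha$ and $\lambda_n=a\ell_n$ solves every $(k,\kappa)$-problem.*

*Proof.* By Lemma 4.1, it suffices to find $q_0$ such that $\sum D_n<\infty$ for every orbit with $q=Rak\le q_0$.

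If $R=1$, the hypothesis reads $(1+\alpha)(\alpha-\kappa)>\alpha^2$. Then the form (7) is positive definite, and (8) gives $\sum D_n<\infty$ for small $q$.

Let $R>1$. The hypothesis now reads $(1+\alpha)(\alpha-\kappa)R>\alpha^2\bar\ell^{\,2}$. Fix $\varepsilon\in(0,1/2]$ so small that
$$9\varepsilon\le\tau(1-\kappa),\qquad 2M_0\varepsilon^{1/3}<\alpha-\kappa,\qquad (1+\alpha)(\alpha-\kappa)(R-3\varepsilon R^2)>\alpha^2\bar\ell^{\,2},\tag{13}$$
and let $\{\ell_n\}$ be the sequence of period $N$ constructed above. The remaining argument has three steps.

*Step 1. Every frozen orbit with $\mathbf ED>0$ has $\mathbf EQ>0$.*

By (F3), there is a linear isometry $T$ of the closed span of the $r_n$ and $u_n$ into itself such that $Tr_n=r_{n+N}$ and $Tu_n=u_{n+N}$. We have $x_{(j+1)N}-x_{jN}=T^j(x_N-x_0)$, and $\{r_n\}$, $\{u_n\}$ are bounded. By the mean ergodic theorem, $t_n/n$ converges in norm to a vector $e$ with $Te=e$. In particular, $\langle s_n,e\rangle$ and $\langle v_n,e\rangle$ have period $N$.

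Divide the inequality $\langle s_{n+jN}-s_m,t_{n+jN}-t_m\rangle\ge0$ by $jN$ and let $j\to\infty$. This gives $\langle s_n-s_m,e\rangle\ge0$ for all $m,n$, so $\langle s_n,e\rangle$ is constant. The same argument applies to $\langle v_n,e\rangle$, because (F2) implies $\langle v_m-v_n,t_m-t_n\rangle\ge0$.

Split every vector into its components in $\mathbb Re$ and $(\mathbb Re)^\perp$. Both $D_n$ and $Q_n$ are additive under this splitting. In $\mathbb Re$, the components of $v_n$ and $s_n$ are constant vectors $v'$ and $s'$. Their contribution to $\mathbf EQ$ is
$$(1+\alpha)(\mathbf E\ell^2)\|v'\|^2+2\alpha\bar\ell\,\langle v',s'\rangle+(\alpha-\kappa)\|s'\|^2 .$$
By Lemma 4.3 and (13), this is positive unless $v'=s'=0$.

The orthogonal components, with the numbers $f_n-\langle v',t_n\rangle$, form a frozen orbit satisfying $t_n^\perp/n\to0$. By the last line of (7) and Lemma 4.4, their contribution is at least
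$$(\alpha-\kappa-2M_0\varepsilon^{1/3})\,\mathbf ED^\perp .$$
By (13), this is positive unless $\mathbf ED^\perp=0$. Both contributions are nonnegative and at least one is positive, which proves Step 1.

*Step 2. Selection of long segments of orbits.*

Suppose that no $q_0$ exists. Then, for each integer $j\ge2$, some problem has an orbit with $q\le j^{-2}$ and $\sum D_n=\infty$. For this orbit, choose $p\in\Gamma$ and put $\Sigma(K)=\sum_{n<KN}D_n$.

By Lemma 4.3 and (13), Lemma 4.2 applies and gives $\Sigma(K)=O\big((1+M_1j^{-2})^{NK}\big)$ as $K\to\infty$. Consequently the first inequality below holds for infinitely many $K$, and we can fix $K=K_j$ such that
$$\Sigma(K+j)\le(1+2M_1j^{-2})^{Nj}\,\Sigma(K),\qquad \Sigma(j)+\|x_0-p\|^2\le\Sigma(K)/j .\tag{14}$$
The factor $(1+2M_1j^{-2})^{Nj}$ tends to $1$ as $j\to\infty$. In the product space $H^K$, define
$$\mathbf r_n=\Sigma(K)^{-1/2}\,(r_n,r_{n+N},\dots,r_{n+(K-1)N}),$$
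and define $\mathbf u_n,\mathbf s_n,\mathbf t_n$ in the same way. Then $\sum_{n<N}(\|\mathbf r_n\|^2+\|\mathbf u_n\|^2)=1$.

*Step 3. Passage to a frozen orbit.*

For $n<jN$ we have $\|\mathbf r_n\|^2+\|\mathbf u_n\|^2\le\Sigma(K+j)/\Sigma(K)$, which is bounded by (14). Along a subsequence of $j$, all inner products among the $\mathbf r_n$ and $\mathbf u_n$ therefore converge. The limiting kernel is positive semidefinite, so it is the Gram matrix of vectors $\hat r_n,\hat u_n$ in some Hilbert space. Set $\hat x_0=0$, and define $\hat x_n,\hat t_n,\hat s_n,\hat v_n$ by (F1).

Increasing two indices $m,n<jN$ by $N$ changes an inner product among the $\mathbf r_n,\mathbf u_n$ by at most
$$\frac{\Sigma(K+j)-\Sigma(K)+\Sigma(j)}{\Sigma(K)} .$$
This tends to $0$ by (14), so (F3) holds.

Each difference $\mathbf t_m-\mathbf t_n$ is a finite linear combination of the $\mathbf r_l$ and $\mathbf u_l$, with coefficients independent of $j$. Hence the first inequality of (F2) follows from (6) in the limit.

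For the second inequality, fix a cycle $n_0,\dots,n_h=n_0$ with largest index $n'$. In the original orbit, (4) gives $\langle r_n/\ell_n,t_m-t_n\rangle\le a\langle Ay_n,t_m-t_n\rangle$. Therefore
$$\sum_{i=0}^{h-1}\Big\langle\frac{r_{n_i}}{\ell_{n_i}},t_{n_{i+1}}-t_{n_i}\Big\rangle\le a\sum_{i=0}^{h-1}\langle Ay_{n_i}-Ay_{n_0},t_{n_{i+1}}-t_{n_i}\rangle\le M'q\sum_{n\le n'}D_n .$$
Here we used $\|y_n-t_n\|\le\|r_n\|$, and $M'$ depends only on the cycle. Add the corresponding estimates for the orbit shifted by $0,N,\dots,(K-1)N$, and divide by $\Sigma(K)$. The right-hand side becomes $M'q\sum_{n\le n'}(\|\mathbf r_n\|^2+\|\mathbf u_n\|^2)$, which tends to $0$. Thus Lemma 2.3 applies to $(\hat t_n,\hat v_n)$ and provides the numbers required in (F2).

We have obtained a frozen orbit with $\mathbf E\hat D=1/N$. However, summing (8) and using (14) gives
$$\frac1{\Sigma(K)}\sum_{n<KN}Q_n\le\frac1{\tau j}+2q .$$
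Hence $\mathbf E\hat Q\le0$, contrary to Step 1. ∎

**Remark.** If $\alpha/(1+\alpha)<\kappa<\kappa^*(\alpha,R)$, then by Theorem 3.1 each step size of this convergent pattern causes divergence on some problem when used as a constant step. Theorem 4.5 is an existence result: the period is very large, and for $R>1$ the proof gives no explicit value of $q_0$. We do not decide the case $\kappa=\kappa^*(\alpha,R)$ for a prescribed weight $\alpha$. That case does not affect the equivalences below.

## 5. APPLICATIONS

Call the parameters *$R$-admissible* if $\{\alpha_n\}\subset[c,d]\subset(0,1)$ and $\{\lambda_n\}\subset[a,b]\subset(0,1/k)$ for some $a,b,c,d$ with $b/a\le R$. The first application measures how much of the modification (3) has to be kept.

**Theorem 5.1.** *Let $k>0$, $R\ge1$ and $\kappa,\beta\in[0,1)$. There exist $R$-admissible parameters for which the process*
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(\beta t_n+(1-\beta)St_n\big)$$
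*solves every $(k,\kappa)$-problem if and only if*
$$\frac{1-\kappa}{1-\beta}>\frac{2R}{(1+R)^2}.\tag{15}$$
*If (15) fails, each $R$-admissible choice produces unbounded iterates on some linear problem in the plane. In particular, for the unmodified process (2) the criterion is*
$$\kappa<\frac{1+R^2}{(1+R)^2}.$$

*Proof.* The process is (2) applied to $S'=\beta I+(1-\beta)S$. This is a self-mapping of $C$ with $F(S')=F(S)$. By (6), it is a $\kappa'$-strict pseudo-contraction, where
$$\kappa'=\max\Big\{0,\,1-\frac{1-\kappa}{1-\beta}\Big\}.$$
Condition (15) is equivalent to $\kappa'<\kappa^*(1,R)$. If it holds, choose $\alpha<1$ with $\kappa'<\kappa^*(\alpha,R)$ and apply Theorem 4.5.

If it fails, then $\kappa'\ge\kappa^*(1,R)>\kappa^*(d,b/a)$ for every $R$-admissible choice. Theorem 3.1 gives a planar $(k,\kappa')$-problem $(A,S')$ with unbounded iterates. By (6), the mapping $S=I-(I-S')/(1-\beta)$ is a $\kappa$-strict pseudo-contraction, and it produces the same iterates. ∎

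Thus, once averaging with $x_n$ is allowed, the requirement in Theorem 1.4 that the weight on $t_n$ exceed $\kappa$ can be lowered to $\beta>2\kappa-1$ for suitable constant steps, and no further.

The second application concerns the common zero problem of [5, Theorem 4.2], with an over-relaxed resolvent.

**Theorem 5.2.** *Let $k>0$, $R\ge1$ and $\rho\ge2$. For $A:H\to H$ monotone and $k$-Lipschitz and $B:H\to2^H$ maximal monotone, with $A^{-1}0\cap B^{-1}0\ne\emptyset$, consider*
$$\begin{cases}t_n=x_n-\lambda_nA(x_n-\lambda_nAx_n),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big((1-\rho)t_n+\rho(I+B)^{-1}t_n\big).\end{cases}$$
*There exist $R$-admissible parameters for which $\{x_n\}$ converges weakly to a common zero, for all such $H,A,B$ and all $x_0\in H$, if and only if $\rho<(1+R)^2/R$.*

*Proof.* The mapping $I-(I+B)^{-1}$ is firmly nonexpansive. By (6), $S=(1-\rho)I+\rho(I+B)^{-1}$ is therefore a $\kappa$-strict pseudo-contraction with $\kappa=1-2/\rho$, and $F(S)=B^{-1}0$. Sufficiency follows from Theorem 5.1 with $\beta=0$ and $C=H$.

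If $\rho\ge(1+R)^2/R$, then Theorem 3.1 applies to every $R$-admissible choice. The mapping $S$ constructed there has the required form, with the maximal monotone mapping $Bx=-i\nu\omega x/\rho$. ∎
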